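\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{A Packing Proof of the Lower Bound on\\ Pauli Manipulation Detection Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Ichikawa and Yasunaga that a $q$-ary
Pauli Manipulation Detection (PMD) code of length $n$, redundancy $\lambda$,
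and error parameter $\epsilon$ has $\epsilon^2 \geq (q^{2n-\lambda}-1)/(q^{2n}-1)$.
Their proof rests on the Pauli operators being a unitary $1$-design.
We show that this property is not needed.
The $q^{2n}$ Pauli translates of the code space are pairwise almost orthogonal,
and the theorem follows from one application of the Cauchy--Schwarz inequality,
as in the classical packing bound of Welch.
\end{abstract}

\section{Introduction}

A Pauli Manipulation Detection (PMD) code is a subspace that every non-identity
Pauli error moves to an almost orthogonal position.
The notion is due to Bergamaschi~\cite{Ber24}, who built such codes from
purity testing codes~\cite{BCGST02} and applied them to approximate erasure
correction and to tamper detection.
Their classical model is the Algebraic Manipulation Detection (AMD) code~\cite{CDFPW08},
for which lower bounds and optimal examples are well studied~\cite{PS16}.
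Quantum codes that detect other families of attacks are considered in~\cite{BK23,BKR25}.

The first lower bound for PMD codes was obtained by Ichikawa and Yasunaga~\cite{IY25}.
They proved that a code of dimension $q^{n-\lambda}$ in $\C^{q^n}$ has error parameter
$\epsilon \geq \sqrt{(q^{2n-\lambda}-1)/(q^{2n}-1)}$.
Their proof, the only earlier one we know of, computes the exact probability that
a code state is accepted after a random Pauli error.
Its key lemma is the identity
\begin{equation}\label{eq:design}
  \frac{1}{q^{2n}} \sum_{E \in \bbP_q^n} E O E^\dagger = \frac{\Tr(O)}{q^n}\,\bbI
  \qquad \text{for every operator $O$ on $\C^{q^n}$},
\end{equation}
which they obtain from two quoted facts: the Pauli operators $\bbP_q^n$ are a unitary
$1$-design, and the right-hand side is the first moment of the Haar measure.
One can bypass the Haar measure by deriving~(\ref{eq:design}) from character sums,
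or from the orthogonality and completeness of the Pauli basis,
but the argument still depends on this identity.

In this work, we prove the same bound, for all parameters,
without~(\ref{eq:design}) or any of the facts behind it.
All we use about the Pauli operators is that they are $q^{2n}$ unitaries
forming a group up to phases.
It follows that a PMD code has $q^{2n}$ translates that are \emph{pairwise}
almost orthogonal, and the bound says that there is room for them in $\C^{q^n}$
only if $\epsilon$ is large enough.
The proof takes a few lines and needs no lemma.
It also applies unchanged to sets of errors for which~(\ref{eq:design}) is false,
such as phase errors.

The packing estimate itself is classical.
It is due to Welch~\cite{Wel74} for lines.
Versions for subspaces were given by Lemmens and Seidel~\cite{LS73},
Conway, Hardin, and Sloane~\cite{CHS96}, and Dhillon et al.~\cite{DHST08};
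see also~\cite[Theorem~1]{CTX15}.
Our trace computation is the standard proof of that estimate,
essentially as presented by Fickus et al.~\cite[Section~5]{FJMW17}, and we give it in full.
Our contribution is the observation that a PMD code generates such a packing,
and that this alone yields the exact bound of~\cite{IY25}.

\section{Preliminaries}

\subsection{Operators and Norms}

We write $\|\cdot\|$ for the Euclidean norm of a vector, and $\|M\|_\infty$ for the
largest value of $\|M\ket{\psi}\|$ over unit vectors $\ket{\psi}$.
A projection is an operator $\Pi$ with $\Pi = \Pi^\dagger = \Pi^2$.
If $\ket{\psi_1},\dots,\ket{\psi_K}$ is an orthonormal basis of its range,
then $\Pi = \sum_{j} \ket{\psi_j}\bra{\psi_j}$ and $\Tr(\Pi) = K$.

\subsection{$q$-ary Pauli Operators}

Let $n \geq 1$, let $q$ be a power of a prime $p$, and put $\omega = e^{2\pi i/p}$.
For $b, x \in \F_q^n$, let $\langle b,x\rangle = \tr_{\F_q/\F_p}(\sum_j b_j x_j)$.
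The set $\bbP_q^n$ of Pauli operators consists of the $q^{2n}$ distinct unitaries
\[
  E_{a,b} : \ket{x} \mapsto \omega^{\langle b,x\rangle}\ket{x+a},
  \qquad a,b \in \F_q^n,
\]
on $\C^{q^n}$, where $E_{0,0} = \bbI$.
(Expanding the entries of $a$ and $b$ in dual bases of $\F_q$ over $\F_p$ gives the
tensor product form used in~\cite{IY25}.)
Applying both sides to $\ket{x}$ shows that
\begin{equation}\label{eq:group}
  E_{a,b}^\dagger E_{a',b'} = \omega^{\langle b,\,a-a'\rangle} E_{a'-a,\,b'-b}.
\end{equation}
Thus, for distinct $E,F \in \bbP_q^n$, the product $E^\dagger F$ is a phase times an
element of $\bbP_q^n \setminus \{\bbI\}$.

\section{PMD Codes and the Packing Bound}

We recall the definition from~\cite{Ber24,IY25}.

\begin{definition}\label{def:pmd}
An \emph{$(n,k,\epsilon)_q$-PMD code} is a projection $\Pi$ of rank $q^k$ on $\C^{q^n}$
such that $\|\Pi E \Pi\|_\infty \leq \epsilon$ for all $E \in \bbP_q^n \setminus \{\bbI\}$.
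\end{definition}

In~\cite{IY25}, the condition is imposed on the non-trivial elements of the Pauli group.
These include $\bbP_q^n \setminus \{\bbI\}$, so their codes satisfy Definition~\ref{def:pmd}.
We now prove their theorem.

\begin{theorem}[{\cite[Theorem~1]{IY25}}]\label{thm:main}
Every $(n,n-\lambda,\epsilon)_q$-PMD code $\Pi$ has
\[
  \epsilon \geq \sqrt{\frac{q^{2n-\lambda}-1}{q^{2n}-1}}.
\]
\end{theorem}

\begin{proof}
Put $N = q^{2n}$ and $K = q^{n-\lambda}$, and let $\ket{\psi_1},\dots,\ket{\psi_K}$
be an orthonormal basis of the code space.
For $E \in \bbP_q^n$, let $\Pi_E = E\Pi E^\dagger$.
Since $\Pi_F = \sum_j F\ket{\psi_j}\bra{\psi_j}F^\dagger$, we have
\[
  \Tr(\Pi_E\Pi_F) = \sum_{j=1}^K \bigl\| \Pi E^\dagger F \ket{\psi_j} \bigr\|^2 .
\]
This equals $K$ if $E = F$.
Otherwise it is at most $K\epsilon^2$, by~(\ref{eq:group}) and Definition~\ref{def:pmd},
because $\ket{\psi_j} = \Pi\ket{\psi_j}$.
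The Hermitian operator $S = \sum_E \Pi_E$ has trace $NK$,
so the Cauchy--Schwarz inequality for its $q^n$ real eigenvalues gives
\[
  \frac{(NK)^2}{q^n} \leq \Tr(S^2) = \sum_{E,F} \Tr(\Pi_E\Pi_F)
  \leq NK + N(N-1)K\epsilon^2 .
\]
Dividing by $NK$, we obtain
\begin{equation}\label{eq:packing}
  N q^{-\lambda} \leq 1 + (N-1)\epsilon^2,
\end{equation}
which is the claim.
\end{proof}

The bound on the redundancy can be read off from~(\ref{eq:packing}).

\begin{corollary}[{\cite[Corollary~1]{IY25}}]\label{cor:main}
Every $(n,n-\lambda,\epsilon)_q$-PMD code with $\epsilon > 0$ has
\[
  \lambda \geq 2\log_q\left(\frac{1}{\epsilon}\right)
  - \frac{1-\epsilon^2}{\epsilon^2 q^{2n}\ln q}.
\]
\end{corollary}

\begin{proof}
Dividing~(\ref{eq:packing}) by $N$ gives $q^{-\lambda} \leq \epsilon^2(1+x)$,
where $x = (1-\epsilon^2)/(\epsilon^2 q^{2n})$.
Take logarithms and use $\ln(1+x) \leq x$.
\end{proof}

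In particular, for fixed $\epsilon \in (0,1)$, the rate $R = 1-\lambda/n$ is at most
$1 - \frac{2}{n}\log_q(1/\epsilon) + O(q^{-2n})$, which gives the trade-off stated in~\cite{IY25}.

The design property does not enter our proof even implicitly.
For any projection $\Pi$ of rank $q^{n-\lambda}$ on $\C^{q^n}$,
the same lines prove~(\ref{eq:packing}) from any set of $N$ unitaries
whose distinct members $E,F$ satisfy $\|\Pi E^\dagger F\Pi\|_\infty \leq \epsilon$.
For example, suppose that the PMD condition is required only for the phase errors
$E_{0,b}$ with $b \neq 0$.
The operators $E_{0,b}$ commute with all diagonal operators, so they are not a $1$-design,
yet~(\ref{eq:packing}) holds with $N = q^n$.
Suppose instead that the condition is required only for non-identity Pauli errors
acting on at most $2t$ qudits.
Using the Pauli operators that act on at most $t$ qudits, we get~(\ref{eq:packing}) with
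$N = \sum_{i=0}^{t}\binom{n}{i}(q^2-1)^i$.
At $\epsilon = 0$, this is the quantum Hamming bound $N \leq q^{\lambda}$ for pure codes
(see~\cite{EM96} for qubits).
At $t = n$, it is Theorem~\ref{thm:main}.

Since the bound we prove is that of~\cite{IY25}, the gap they found between it
and the explicit construction of~\cite{Ber24} is unchanged.

\end{document}
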